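# Optimal Poisson Subsampling for Softmax Regression without Inverse Probability Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal Poisson subsampling for softmax regression keeps about $n$ of $N$ observations and fits them with inverse probability weights, which gives an asymptotic mean squared error (MSE) of order $1/n$. In this paper, we optimize the probabilities and the estimator together, for a correctly specified model of fixed dimension. We characterize the optimal probabilities for the sampled conditional likelihood and give a one-pass algorithm that learns them. Its estimator is asymptotically normal for every sampling fraction, without moment conditions. When $n/N\to0$, its asymptotic MSE is at most that of the best weighted estimator if the covariates have finite second moments, and is $o(1/n)$ if they are unbounded in every direction. For normal covariates with $\ln N\ll n\ll N$, the MSE has order $1/\{n\ln(N/n)\}$, and we find the constant. Under a tail condition, the algorithm is locally asymptotically minimax among sequential Poisson procedures, constant included, whenever its rate is faster than root-$n$. For nonzero coefficients and $n/N\to0$, no such procedure improves on the order $1/\{n\ln^2(N/n)\}$. This order is attained for covariate densities with exponential or heavier tails when $\ln^2N\ll n\ll N$.

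**Keywords** Conditional Likelihood; Local Minimax Risk; Multinomial Logistic Regression; Optimal Subsampling

## 1 Introduction

Fitting a regression model to a very large dataset is expensive, and a common remedy is to fit it to a well chosen subsample. Poisson subsampling suits this purpose because each observation is kept or dropped as it is read. We ask how accurate such a subsample can be for softmax regression.

Let $\mathbf x\in\mathbb R^d$ be a covariate and $y\in\{0,\dots,K\}$ a response. Let $\mathbf e_1,\dots,\mathbf e_K$ be the unit vectors of $\mathbb R^K$, $\mathbf e_0=\mathbf 0$, and $\mathbf v_k(\mathbf x)=\mathbf e_k\otimes\mathbf x$. The model is

$$P(y=k\mid\mathbf x)=p_k(\mathbf x,\boldsymbol\beta)=\frac{\exp\{\boldsymbol\beta^{\rm T}\mathbf v_k(\mathbf x)\}}{\sum_{l=0}^K\exp\{\boldsymbol\beta^{\rm T}\mathbf v_l(\mathbf x)\}},\qquad \boldsymbol\beta\in\mathbb R^D,\quad D=Kd. \tag{1}$$

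Our starting point is the work of Yao, Zou and Wang [1], which builds on [2, 3]. They derived the optimal Poisson probabilities for the inverse probability weighted estimator. Their Theorem 4.3 shows that a two-step version is asymptotically normal around the full-data estimator $\widehat{\boldsymbol\beta}_{\rm full}$ at the rate $n^{-1/2}$. It assumes a compact parameter space, sub-Gaussian covariates with an inverse moment, $n=o(N/\ln N)$, and a pilot of size $o(n^{1/2})$. General losses were treated in [4], and the second-order risk was recently improved in [5].

Weights can be avoided by using the likelihood of the response given selection. This was done for logistic regression in [6, 7], for softmax regression in [8], and for general models by Wang and Kim [9]. For given probabilities, [9] proved root-$n$ normality and showed that this estimator is more efficient than the weighted one. These papers do not minimize its variance over all probabilities. Related design problems for two-phase studies were solved in [10, 11]. Selection by covariates alone was studied in [12, 13], and Pronzato and Wang [14] learned an optimal covariate design online at a fixed sampling fraction.

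We solve the design problem for the conditional likelihood in model (1) and learn the solution from the data. Our main result, Theorem 4.1, needs none of the conditions of [1] listed above. Its asymptotic MSE is never larger in their setting, and it can have a smaller order. We also prove lower bounds over all sequential Poisson designs and all estimators.

Two restrictions apply. First, our limit law averages over the full data and relies on model (1), whereas that of [1] is conditional on the full data. Second, we study procedures that keep no summary of the discarded observations. Methods that use the full-data score [15] or stratify the full data [16] are outside this class and can be more accurate.

Section 2 treats a general algorithm, and Section 3 derives the optimal probabilities. Section 4 presents the adaptive algorithm and its optimality. Section 5 evaluates its efficiency, and Section 6 concludes. All proofs are in the supplement.

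## 2 General Poisson Subsampling Algorithm

**Assumption 1** The observations are independent and follow (1). The covariate distribution $F$ is not concentrated on a proper linear subspace, and $K,d,\boldsymbol\beta,F$ are fixed.

The data occupy $T\ge N$ positions. Each position independently holds an observation with probability $\gamma=N/T$ and is otherwise empty. **The usual setting, including that of [1], is $T=N$.** Allowing $T>N$ lets us also cover the case in which the number of discarded observations is unknown. Empty positions are never selected.

A *design* is a measurable map $\pi:\mathbb R^d\to[0,1]^{K+1}$. It keeps $(\mathbf x,y)$ with probability $\pi_y(\mathbf x)$. For $\mathbf q\in[0,\infty)^{K+1}$, write $|\mathbf q|=\sum_kq_k$ and

$$\Sigma(\mathbf q)=\sum_{k=0}^Kq_k(\mathbf e_k-\bar{\mathbf e})(\mathbf e_k-\bar{\mathbf e})^{\rm T},\qquad\bar{\mathbf e}=\sum_kq_k\mathbf e_k/|\mathbf q|,$$

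with $\Sigma(\mathbf 0)=0$. Let $\mathbf p=(p_0,\dots,p_K)$ and let $\circ$ denote the entrywise product. The sampling fraction and the information of a design are

$$a(\pi)=\mathbb E|\pi(\mathbf x)\circ\mathbf p(\mathbf x,\boldsymbol\beta)|,\qquad \mathbf M(\pi)=\mathbb E\big[\Sigma\{\pi(\mathbf x)\circ\mathbf p(\mathbf x,\boldsymbol\beta)\}\otimes\mathbf x\mathbf x^{\rm T}\big].$$

---

**Algorithm 1** General Poisson Subsampling Algorithm

**Input:** A block of positions and a finite list of designs.

**Sampling:** At each position $i$, independently draw a design $\pi^{(i)}$ uniformly from the list. Keep the observation with probability $\pi^{(i)}_{y_i}(\mathbf x_i)$.

**Estimation:** Return the maximizer $\widehat{\boldsymbol\beta}$ of

$$\ell(\boldsymbol\beta)=\sum_{i\text{ kept}}\Big[\boldsymbol\beta^{\rm T}\mathbf v_{y_i}(\mathbf x_i)-\ln\sum_k\pi_k^{(i)}(\mathbf x_i)e^{\boldsymbol\beta^{\rm T}\mathbf v_k(\mathbf x_i)}\Big].$$

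Return $\mathbf 0$ if there is no unique maximizer.

---

This is the conditional likelihood of [8, 9]. Let $\mathbf H(\boldsymbol\beta)$ be its negative Hessian. The next theorem allows probabilities equal to zero and information that grows at any rate.

**Theorem 2.1** *For each $N$, apply Algorithm 1 to independent positions with a common law that follows (1) with coefficient $\boldsymbol\beta_N$. Suppose that the designs vanish for $\|\mathbf x\|>b_N$, and let $\mathcal M=\mathbb E\mathbf H(\boldsymbol\beta_N)$. If $b_N^2/\lambda_{\min}(\mathcal M)\to0$, then*

$$\mathcal M^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_N)\to\mathbb N(\mathbf 0,\mathbf I)\ \text{ in distribution},\qquad \mathcal M^{-1/2}\mathbf H(\widehat{\boldsymbol\beta})\mathcal M^{-1/2}\to\mathbf I\ \text{ in probability}.$$

## 3 Optimal Subsampling Probabilities

Fix a symmetric positive definite matrix $\mathbf L$, scaled so that $\mathbf L\succeq\mathbf I$, and use the loss $\|\mathbf L(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\|^2$. The choice $\mathbf L=\mathbf I$ gives A-optimality, and other choices give L-optimality. Put $\Phi(\mathbf A)=1/{\rm tr}(\mathbf L\mathbf A^{-1}\mathbf L)$, with $\Phi(\mathbf A)=0$ for singular $\mathbf A$. For $\rho=n/N\in(0,1]$, define

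$$\varphi(\rho,b)=\rho^{-1}\sup\{\Phi(\mathbf M(\pi)):\ a(\pi)\le\rho,\ \pi(\mathbf x)=\mathbf 0\text{ for }\|\mathbf x\|>b\}. \tag{2}$$

The smallest asymptotic MSE among these designs is therefore $1/\{n\varphi(\rho,b)\}$.

Let $\mathcal B=\{\mathbf B\in\mathbb R^{D\times D}:{\rm tr}(\mathbf L\mathbf B)=1,\ \|\mathbf B\|_F\le1\}$. For $\mathbf B\in\mathcal B$ and $\lambda\ge0$, represent category $k$ by the point $\mathbf z_k=\mathbf B^{\rm T}\mathbf v_k(\mathbf x)$, and set

$$\psi(\mathbf x;\mathbf B,\lambda)=\min_{\mathbf h\in\mathbb R^D}\sum_{k=0}^Kp_k(\mathbf x,\boldsymbol\beta)\big(\|\mathbf z_k-\mathbf h\|^2-\lambda\big)_+. \tag{3}$$

**Theorem 3.1** *Let $b<\infty$, or let $b=\infty$ and $\mathbb E\|\mathbf x\|^2<\infty$. The supremum in (2) is attained, and*

$$\rho\,\varphi(\rho,b)=\min_{\mathbf B\in\mathcal B,\ \lambda\ge0}\Big\{\lambda\rho+\mathbb E\big[\psi(\mathbf x;\mathbf B,\lambda)1_{\{\|\mathbf x\|\le b\}}\big]\Big\}. \tag{4}$$

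*Let $(\mathbf B,\lambda)$ minimize (4) and let $\mathbf h=\mathbf h(\mathbf x)$ minimize (3). For almost every $\mathbf x$ with $\|\mathbf x\|\le b$, every optimal design satisfies*

$$\pi_k=\begin{cases}1,&\|\mathbf z_k-\mathbf h\|^2>\lambda,\\0,&\|\mathbf z_k-\mathbf h\|^2<\lambda,\end{cases}\qquad\sum_k\pi_kp_k(\mathbf z_k-\mathbf h)=\mathbf 0. \tag{5}$$

Thus an observation is kept if its category lies outside a ball of radius $\sqrt\lambda$, and is dropped if it lies inside. Randomization occurs only on the boundary. Unlike the probabilities in [1], these can equal one however small $n/N$ is.

The solutions of (5) are the maximizers over $[0,1]^{K+1}$ of the concave function

$$g(\pi)={\rm tr}\big[\mathbf B^{\rm T}\{\Sigma(\pi\circ\mathbf p)\otimes\mathbf x\mathbf x^{\rm T}\}\mathbf B\big]-\lambda|\pi\circ\mathbf p|. \tag{6}$$

We write $\pi(\mathbf x;\mathbf B,\lambda,\boldsymbol\beta)$ for the maximizer of least norm, and set it to zero when $\|\mathbf x\|>b$.

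For example, let $K=1$, $\lambda>0$ and $t=\|\mathbf B^{\rm T}\mathbf x\|/\sqrt\lambda$. Nothing is kept if $t\le2$. If $t>2$, the less likely response is always kept, and the more likely one is kept with probability $\min\{1,(t-1)p_{\min}/p_{\max}\}$.

## 4 Approximately Optimal Poisson Subsampling Algorithm

The optimal design depends on the tail of $F$, which a small uniform pilot may never see. We therefore learn $(\mathbf B,\lambda)$ while sampling. The matrix update follows the idea of [14], and $\lambda$ is controlled by a virtual queue as in [17].

Throughout, $n\to\infty$ and $n\le N$. Choose $b=b_N\to\infty$ with $b^2=o(n)$, and put

$$\eta=(b^2/n)^{1/3},\qquad m=\lceil\eta T\rceil,\qquad\varphi_N=\varphi(n/N,b),\qquad\mathbf B(\mathbf A)=\Phi(\mathbf A)\mathbf A^{-1}\mathbf L.$$

---

**Algorithm 2** Approximately Optimal Poisson Subsampling Algorithm

**Pilot Stage:** Run Algorithm 1 on the first $m$ positions with the single design $\pi_k(\mathbf x)=\rho1_{\{\|\mathbf x\|\le b\}}$. Call the estimate $\widetilde{\boldsymbol\beta}$.

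**Learning Stage:** Set $\mathbf A_0=(b^2/\eta)\mathbf I$ and $Q_0=0$. Index the next $m$ positions by $t=1,\dots,m$, and do the following at each.

1. Sample with the design $\pi^t=\pi(\cdot\,;\mathbf B(\mathbf A_{t-1}),\eta Q_{t-1},\widetilde{\boldsymbol\beta})$. Let $\delta_t$ indicate selection.
2. If $\delta_t=1$, set $\mathbf J_t=\Sigma(\widetilde{\mathbf q}/|\widetilde{\mathbf q}|)\otimes\mathbf x_t\mathbf x_t^{\rm T}$, where $\widetilde{\mathbf q}=\pi^t(\mathbf x_t)\circ\mathbf p(\mathbf x_t,\widetilde{\boldsymbol\beta})$. Otherwise set $\mathbf J_t=0$.
3. Update $\mathbf A_t=\mathbf A_{t-1}+\mathbf J_t$ and $Q_t=(Q_{t-1}+\delta_t-n/T)_+$.

**Main Stage:** Run Algorithm 1 on the remaining positions with the list $\pi^1,\dots,\pi^m$. Return its estimate $\widehat{\boldsymbol\beta}$.

---

The data are read once. The list can be reconstructed from $\widetilde{\boldsymbol\beta}$ and the observations kept in the learning stage, together with their positions. Given the first two stages, the main stage is independent Poisson subsampling.

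For the minimax statement we need uniformity over a neighborhood. Let $\mathcal P_N$ contain the laws of a position with parameters $(\gamma',F',\boldsymbol\beta')$ satisfying

$$\|\boldsymbol\beta'-\boldsymbol\beta\|\le\eta/b,\qquad e^{-\eta}\gamma F\le\gamma'F'\le e^\eta\gamma F,\qquad\gamma'=1\text{ if }T=N.$$

The true law belongs to $\mathcal P_N$.

**Theorem 4.1** *Under Assumption 1, let the data follow any sequence of laws in $\mathcal P_N$, with coefficients $\boldsymbol\beta_N$. Let $\mathbf V^{-1}$ be the conditional expectation of the main-stage Hessian $\mathbf H(\boldsymbol\beta_N)$ given the first two stages.*

*(i) For large $N$, the expected number of observations kept in all stages is at most $(1+2\eta)n$.*

*(ii) Conditionally on the first two stages, in probability,*

$$\mathbf V^{-1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_N)\to\mathbb N(\mathbf 0,\mathbf I)$$

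*in distribution. Moreover, $\mathbf V^{1/2}\mathbf H(\widehat{\boldsymbol\beta})\mathbf V^{1/2}\to\mathbf I$ in probability.*

*(iii) The asymptotic MSE satisfies*

$${\rm tr}(\mathbf L\mathbf V\mathbf L)=\frac{1+O_P(\eta)}{n\varphi_N}.$$

*(iv) Under the true law, if $T=N$, $\mathbb E\|\mathbf x\|^2<\infty$ and $n/N\to0$, the normal limit also holds for $\mathbf V^{-1/2}(\widehat{\boldsymbol\beta}-\widehat{\boldsymbol\beta}_{\rm full})$.*

By (ii), $\mathbf H(\widehat{\boldsymbol\beta})^{-1}$ gives valid standard errors.

We next compare Algorithm 2 with all *sequential Poisson procedures*. In such a procedure, the output of a position is either the kept observation or the mark "nothing". The design at each position may be any function of earlier outputs and independent random numbers. The estimator may be any function of all outputs and these random numbers. We require an expected subsample size of at most $\{1+o(1)\}n$, uniformly over $\mathcal P_N$.

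**Assumption 2** $(N/n)\,\mathbb E[\|\mathbf x\|^21_{\{\|\mathbf x\|>b\}}]\to0$.

This holds for bounded covariates, and for sub-Gaussian covariates if $b^2/\ln N\to\infty$. It also holds if $\mathbb E\|\mathbf x\|^2<\infty$ and $n/N$ stays away from zero.

**Theorem 4.2** *Let Assumptions 1 and 2 hold. Define $\kappa_N=(2\gamma\,\mathbb E\|\mathbf x\|^2/\varphi_N)^{1/2}$ and*

$$\mathcal R_c=\sup_{P\in\mathcal P_N}\mathbb E_P\min\big\{c,\ n\varphi_N\|\mathbf L(\widehat{\boldsymbol\beta}-\boldsymbol\beta_P)\|^2\big\},$$

*where $\boldsymbol\beta_P$ is the coefficient of $P$. Algorithm 2 has $\limsup_N\mathcal R_c\le1$ for every $c$. Every sequential Poisson procedure has*

$$\lim_{c\to\infty}\liminf_{N\to\infty}(1+\kappa_N)^2\mathcal R_c\ge1.$$

Since $\varphi_N$ stays away from zero, $\kappa_N$ is bounded and the rate of Algorithm 2 is optimal. Its constant is optimal if $\varphi_N\to\infty$, which includes the case $T=N$. It is also optimal if $T/N\to\infty$.

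**Remark 4.3** If $T=N$ and $\varphi_N$ is bounded, we do not obtain the exact constant, and $\kappa_N$ cannot simply be deleted. Take $K=1$, $\mathbf x\equiv1$, $\mathbf L=1$, $p_1<1/2$ and $\rho\to0$, so that $1/\varphi_N=4$. Sampling only category 1 and counting the subsample gives the smaller variance $1/\{n(1-p_1)^2\}$. Knowledge of $N$ is also exploited in [18].

## 5 Estimation Efficiency

In this section $\rho=n/N\to0$. Let $\mathbf S=\mathbf v_y-\sum_kp_k\mathbf v_k$ be the full-data score of one observation. When $\mathbb E\|\mathbf x\|^2<\infty$, put

$$\mathbf M=\mathbb E\mathbf S\mathbf S^{\rm T},\qquad W=(\mathbb E\|\mathbf L\mathbf M^{-1}\mathbf S\|)^2.$$

In Theorems 2.1 and 4.3 of [1], $n$ times the asymptotic MSE has the form $N^{-2}\sum_i(\pi_i^{-1}-n)t_i^2$. Here $\sum_i\pi_i=1$, and $t_i$ is the full-data plug-in version of $\|\mathbf L\mathbf M^{-1}\mathbf S_i\|$. By the Cauchy–Schwarz inequality and the law of large numbers, this is at least $W-o_P(1)$ for every choice of probabilities.

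**Theorem 5.1** *Under Assumption 1, if $\mathbb E\|\mathbf x\|^2<\infty$ and $\rho\to0$, then $\limsup1/\varphi_N\le W$.*

The next theorem shows how large the improvement is.

**Theorem 5.2** *Let Assumption 1 hold, $\rho\to0$, $\mathbf L=\mathbf I$, and $C_K=(K+\sqrt K)^2$.*

*(a) We have $1/\varphi_N\to C_K\inf_{\mathbf G}{\rm tr}(\mathbf G^{-1})$, where $\mathbf G$ ranges over the positive definite matrices in the convex hull of $\{\mathbf x\mathbf x^{\rm T}:\mathbf x\in{\rm supp}\,F\}$. The limit is zero if $|\mathbf u^{\rm T}\mathbf x|$ is unbounded on ${\rm supp}\,F$ for every $\mathbf u\ne\mathbf 0$.*

*(b) Let $F$ be normal with covariance $\Omega\succ0$, or a finite mixture of normals with this common covariance. If $b^2/\ln N\to\infty$, then Assumption 2 holds and*

$$\frac1{n\varphi_N}\sim\frac{(K+\sqrt K)^2\,({\rm tr}\,\Omega^{-1/2})^2}{2n\ln(N/n)}.$$

*(c) If $F$ has a density at least $c_1e^{-c_2\|\mathbf x\|}$ on $\mathbb R^d$ for some $c_1,c_2>0$, and $b\ge\ln N$, then $1/(n\varphi_N)=O[1/\{n\ln^2(N/n)\}]$.*

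The limits in (a) and (b) do not depend on $\boldsymbol\beta$. By Theorem 4.2, the constant in (b) is the exact local minimax constant, also when $T=N$. A model with an intercept and other covariates of full support retains the root-$n$ rate, and its limit in (a) is $C_K$ for every $d$.

Part (b) covers simulation Cases 1–3 of [1], and part (c) covers their $t_3$ Case 4. In all four cases, the ratio of our asymptotic MSE to theirs tends to zero. The last theorem shows that the order in (c) is the best possible.

**Theorem 5.3** *Under Assumption 1, if $\boldsymbol\beta\neq\mathbf 0$ and $\rho\to0$, every sequential Poisson procedure satisfies*

$$\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{P\in\mathcal P_N}\mathbb E_P\min\big\{c,\ n\ln^2(N/n)\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_P\|^2\big\}\ge\|\boldsymbol\beta\|^2.$$

*This remains true if $F$ and $\gamma$ are known.*

**Remark 5.4** The faster rates require selection on the response. If $\pi_k(\mathbf x)$ does not depend on $k$, then

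$$\boldsymbol\beta^{\rm T}\mathbf M(\pi)\boldsymbol\beta=\mathbb E[\pi_0(\mathbf x){\rm Var}(\ln p_y\mid\mathbf x)]\le(K+1)a(\pi).$$

Such designs therefore stay at the root-$n$ rate when $\boldsymbol\beta\ne\mathbf 0$. Compare [13] for logistic regression.

## 6 Summary

We have characterized the optimal Poisson design for the conditional likelihood in softmax regression and shown how to learn it in one pass. For small sampling fractions and covariates unbounded in every direction, the resulting estimator converges faster than the optimal weighted estimator. Under Assumption 2 it is then locally minimax among sequential Poisson procedures.

The results are asymptotic, and we report no numerical experiments. The logarithmic gains emerge slowly, and each observation requires solving the small concave program (6). The design favors unlikely responses at extreme covariates, so it is sensitive to misspecification there.

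# Supplementary Material

## A.1 Proofs Related to the Subsampling Algorithms

We say that $X$ and $Y$ are *within $e^\zeta$* if $e^{-\zeta}Y\le X\le e^\zeta Y$, using the Loewner order for matrices. From (1), $p_k(\mathbf x,\boldsymbol\beta')$ and $p_k(\mathbf x,\boldsymbol\beta)$ are within $\exp(2\|\mathbf x\|\|\boldsymbol\beta'-\boldsymbol\beta\|)$. The same holds for the normalized probabilities $\pi_kp_k/|\pi\circ\mathbf p|$.

**Lemma A.1.1** *(a) The map $\Sigma$ is increasing, concave and positively homogeneous, and ${\rm tr}\,\Sigma(\mathbf q)\le|\mathbf q|$.*

*(b) For $\mathbf A\succeq0$, we have $\Phi(\mathbf A)=\min_{\mathbf B\in\mathcal B}{\rm tr}(\mathbf B^{\rm T}\mathbf A\mathbf B)$, attained at $\mathbf B(\mathbf A)\in\mathcal B$ if $\mathbf A\succ0$. Moreover, $\Phi(\mathbf A)\le\lambda_{\min}(\mathbf A)$, and $\Phi(\mathbf A+t\mathbf I)\le\Phi(\mathbf A)+t$ for $t\ge0$.*

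*(c) If $\mathbf A\succ0$ and $0\preceq\mathbf J\preceq\eta\mathbf A$, then*

$$\Phi(\mathbf A+\mathbf J)\ge\Phi(\mathbf A)+\frac{{\rm tr}\{\mathbf B(\mathbf A)^{\rm T}\mathbf J\mathbf B(\mathbf A)\}}{1+\eta}.$$

*Proof* Part (a) follows from $\mathbf u^{\rm T}\Sigma(\mathbf q)\mathbf u=\min_c\sum_kq_k(\mathbf u^{\rm T}\mathbf e_k-c)^2$.

For (b), let $\mathbf A\succ0$. The Cauchy–Schwarz inequality gives

$$1={\rm tr}(\mathbf L\mathbf B)^2\le{\rm tr}(\mathbf L\mathbf A^{-1}\mathbf L)\,{\rm tr}(\mathbf B^{\rm T}\mathbf A\mathbf B),$$

with equality at $\mathbf B(\mathbf A)$. The matrix $\mathbf L\mathbf B(\mathbf A)$ is positive semidefinite with trace one, so $\|\mathbf B(\mathbf A)\|_F\le1$. If instead $\mathbf A\mathbf u=\mathbf 0$ with $\mathbf u\neq\mathbf 0$, take $\mathbf B=\mathbf u(\mathbf L\mathbf u)^{\rm T}/\|\mathbf L\mathbf u\|^2$. The two inequalities follow from $\mathbf L\succeq\mathbf I$ and $\|\mathbf B\|_F\le1$.

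For (c), apply $(1+x)^{-1}\le1-x/(1+\eta)$, valid on $[0,\eta]$, to $\mathbf A^{-1/2}\mathbf J\mathbf A^{-1/2}$. This gives

$$\frac1{\Phi(\mathbf A+\mathbf J)}\le\frac1{\Phi(\mathbf A)}-\frac{{\rm tr}\{\mathbf B(\mathbf A)^{\rm T}\mathbf J\mathbf B(\mathbf A)\}}{(1+\eta)\Phi(\mathbf A)^2}.$$

Now use $1/(s-t)\ge1/s+t/s^2$ for $0\le t<s$. ∎

Put $\mathbf M_c=\mathbb E[\Sigma(\mathbf p)\otimes\mathbf x\mathbf x^{\rm T}1_{\{\|\mathbf x\|\le c\}}]$. Since $\Sigma(\mathbf p)\succ0$, Assumption 1 gives $\mathbf M_{c_0}\succ0$ for some $c_0$. The uniform design on this ball shows that, for large $N$,

$$\varphi_N\ge\Phi(\mathbf M_{c_0})>0. \tag{A.1}$$

### Proof of Theorem 2.1

Given the design, $\mathbf x_i$ and selection, $y_i$ has the probability vector $\mathbf w_i\propto\pi^{(i)}(\mathbf x_i)\circ\mathbf p(\mathbf x_i,\boldsymbol\beta_N)$. Hence $\nabla\ell(\boldsymbol\beta_N)$ is a sum of independent centered terms, each of norm at most $\sqrt2b_N$, with total covariance $\mathcal M$. By the Lindeberg–Feller theorem,

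$$\mathbf Z=\mathcal M^{-1/2}\nabla\ell(\boldsymbol\beta_N)\to\mathbb N(\mathbf 0,\mathbf I).$$

Next, $\mathbf H(\boldsymbol\beta_N)=\sum_{i\text{ kept}}\Sigma(\mathbf w_i)\otimes\mathbf x_i\mathbf x_i^{\rm T}$ is a sum of independent positive semidefinite terms of norm at most $b_N^2$. Therefore

$$\mathbb E\|\mathcal M^{-1/2}\mathbf H(\boldsymbol\beta_N)\mathcal M^{-1/2}-\mathbf I\|_F^2\le Db_N^2/\lambda_{\min}(\mathcal M)\to0.$$

By Lemma A.1.1(a), $\mathbf H(\boldsymbol\beta')$ and $\mathbf H(\boldsymbol\beta_N)$ are within $\exp(2b_N\|\boldsymbol\beta'-\boldsymbol\beta_N\|)$. Thus $\ell$ is strictly concave with probability tending to one. Also, uniformly for bounded $\mathbf u$,

$$\ell(\boldsymbol\beta_N+\mathcal M^{-1/2}\mathbf u)-\ell(\boldsymbol\beta_N)=\mathbf u^{\rm T}\mathbf Z-\|\mathbf u\|^2/2+o_P(1).$$

Comparing the value at $\mathbf u=\mathbf Z$ with the values on any sphere around it, concavity shows that the maximizer is $\mathbf Z+o_P(1)$. The Hessian comparison then gives the second claim. ∎

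### Proof of Theorem 3.1

We use Sion's theorem [19]. If a function is concave and upper semicontinuous on a compact convex set in its first argument, and convex and lower semicontinuous on a convex set in its second, then $\max\inf=\inf\max$.

First fix $\mathbf x$. The function (6) can be written as

$$g(\pi)=\min_{\mathbf h}\sum_k\pi_kp_k(\|\mathbf z_k-\mathbf h\|^2-\lambda). \tag{A.2}$$

Sion's theorem gives $\max_\pi g(\pi)=\psi(\mathbf x;\mathbf B,\lambda)$. If $\mathbf h$ minimizes (3), then

$$g(\pi)\le\sum_k\pi_kp_k(\|\mathbf z_k-\mathbf h\|^2-\lambda)\le\psi(\mathbf x;\mathbf B,\lambda),$$

and both inequalities are equalities exactly when (5) holds.

The least-norm maximizer is measurable in all its arguments. Indeed, it is the limit as $\epsilon\downarrow0$ of the unique maximizer of $g(\pi)-\epsilon\|\pi\|^2$, which is continuous in them. Projection onto the convex hull of the $\mathbf z_k$ does not increase the objective in (3). So the same argument gives a measurable minimizer $\mathbf h(\mathbf x)$ in that hull.

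The designs vanishing for $\|\mathbf x\|>b$ form a convex, weakly compact subset of $L^2(F;\mathbb R^{K+1})$. Consider

$$\mathcal L(\pi;\mathbf B,\lambda)={\rm tr}\{\mathbf B^{\rm T}\mathbf M(\pi)\mathbf B\}-\lambda\{a(\pi)-\rho\}.$$

It is concave in $\pi$, and norm continuous by dominated convergence, so it is weakly upper semicontinuous. It is convex and continuous in $(\mathbf B,\lambda)$.

By Lemma A.1.1(b), its infimum over $(\mathbf B,\lambda)$ is $\Phi(\mathbf M(\pi))$ if $a(\pi)\le\rho$, and is $-\infty$ otherwise. Its maximum over $\pi$ is the expression in braces in (4). That expression is lower semicontinuous and at least $\lambda\rho$, so its infimum is attained. Sion's theorem now gives (4) and the existence of an optimal design $\pi^*$.

Finally, if $(\mathbf B,\lambda)$ minimizes (4), then

$$\rho\varphi(\rho,b)\le\mathcal L(\pi^*;\mathbf B,\lambda)\le\max_\pi\mathcal L(\pi;\mathbf B,\lambda)=\rho\varphi(\rho,b).$$

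Hence $\pi^*(\mathbf x)$ maximizes (6) almost everywhere on $\|\mathbf x\|\le b$, which proves (5). ∎

### Proof of Theorem 4.1

Take $N$ large enough that $\eta\le1/2$ and $b\ge1$. Write

$$r=n/T=\gamma\rho,\qquad n_0=mr\ge\eta n,\qquad\mathbf B_t=\mathbf B(\mathbf A_{t-1}),\qquad\lambda_t=\eta Q_{t-1}.$$

The definition of $\eta$ gives $1\le b^2/\eta\le\eta n_0$ and $n_0^{-1/2}\le\eta$. Let $\mathbb E_t$ denote expectation given everything before learning step $t$, and put $a_t=\mathbb E_t\delta_t$.

*Step 1: subsample size.* Since $\|\mathbf z_k\|\le\|\mathbf x\|$, taking $\mathbf h=\mathbf 0$ in (A.2) shows that $\pi^t=\mathbf 0$ whenever $\lambda_t>b^2$. Thus $Q_t\le b^2/\eta+1$ for all $t$. Since $Q_t\ge Q_{t-1}+\delta_t-r$, we obtain

$$\sum_{t=1}^m\delta_t\le n_0+Q_m\le(1+2\eta)n_0. \tag{A.3}$$

The pilot has expected size at most $e^\eta n_0\le(1+2\eta)n_0$. The main stage has expected size $\{(T-2m)/m\}\,\mathbb E\sum_ta_t$, and $\mathbb E\sum_ta_t=\mathbb E\sum_t\delta_t$. Adding the three stages proves (i).

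*Step 2: the pilot.* The expected pilot Hessian is at least $e^{-3\eta}n_0\mathbf M_{c_0}$, and $b^2/n_0\le\eta^2$. Theorem 2.1 therefore gives

$$\zeta:=3\eta+2b\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(\eta).$$

Let $(\gamma',F',\boldsymbol\beta_N)$ be the parameters of the actual law. On $\|\mathbf x\|\le b$, any two of the measures

$$\gamma F(d\mathbf x)p_k(\mathbf x,\boldsymbol\beta),\qquad\gamma'F'(d\mathbf x)p_k(\mathbf x,\boldsymbol\beta_N),\qquad\gamma F(d\mathbf x)p_k(\mathbf x,\widetilde{\boldsymbol\beta})$$

are within $e^\zeta$. Denote the corresponding selection probabilities and information matrices per position by $(\gamma a,\gamma\mathbf M)$, $(a',\mathbf M')$ and $(\widetilde a,\widetilde{\mathbf M})$. By Lemma A.1.1(a), these are also pairwise within $e^\zeta$ for every design vanishing outside the ball.

Note that $a_t=a'(\pi^t)$. Also, $\mathbb E_t\mathbf J_t$ and $\widetilde{\mathbf M}(\pi^t)$ are within $e^\zeta$. They integrate the same matrix $\Sigma(\widetilde{\mathbf q}/|\widetilde{\mathbf q}|)\otimes\mathbf x\mathbf x^{\rm T}$ against the actual and the estimated selection measures.

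In Steps 3–5 we condition on a pilot with $\zeta\le1$. The constant $C$ depends only on $D$ and the bound (A.1).

*Step 3: growth of the criterion.* Let $\pi^*$ attain (2), and put $\pi^\circ=e^{-2\zeta}\pi^*$. Then

$$\widetilde a(\pi^\circ)\le e^{-\zeta}r,\qquad{\rm tr}\{\mathbf B_t^{\rm T}\widetilde{\mathbf M}(\pi^\circ)\mathbf B_t\}\ge e^{-3\zeta}r\varphi_N.$$

The design $\pi^t$ maximizes (6) pointwise, so it does at least as well as $\pi^\circ$. Since $\widetilde a(\pi^t)\ge e^{-\zeta}a_t$, integration gives

$${\rm tr}\{\mathbf B_t^{\rm T}\widetilde{\mathbf M}(\pi^t)\mathbf B_t\}\ge e^{-3\zeta}r\varphi_N+e^{-\zeta}\lambda_t(a_t-r).$$

Consequently,

$$\mathbb E_t\,{\rm tr}(\mathbf B_t^{\rm T}\mathbf J_t\mathbf B_t)\ge e^{-4\zeta}r\varphi_N+e^{-2\zeta}\lambda_t(a_t-r). \tag{A.4}$$

Sum the inequality $Q_t^2\le Q_{t-1}^2+2Q_{t-1}(\delta_t-r)+\delta_t+r$ over $t$ and use (A.3). This yields $\sum_t\lambda_t(\delta_t-r)\ge-2\eta n_0$, so $\mathbb E\sum_t\lambda_t(a_t-r)\ge-2\eta n_0$.

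Since $\mathbf J_t\preceq b^2\mathbf I\preceq\eta\mathbf A_{t-1}$, Lemma A.1.1(c) and (A.4) give

$$(1+\eta)\,\mathbb E\Phi(\mathbf A_m)\ge n_0(e^{-4\zeta}\varphi_N-2\eta). \tag{A.5}$$

*Step 4: from observed to expected information.* We use the matrix martingale argument of [20]. Put $\mathbf X_t=(\eta/b^2)\mathbf J_t$ and $\mathbf Y_t=\mathbf X_t-(1+\eta)\mathbb E_t\mathbf X_t$. Then $0\preceq\mathbf X_t\preceq\eta\mathbf I$, $\|\mathbf Y_t\|\le1$, and

$$\mathbb E_t\mathbf Y_t^2=\mathbb E_t\mathbf X_t^2-(1-\eta^2)(\mathbb E_t\mathbf X_t)^2\preceq\eta\,\mathbb E_t\mathbf X_t=-\mathbb E_t\mathbf Y_t.$$

From $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb E_te^{\mathbf Y_t}\preceq\mathbf I$. The Golden–Thompson inequality states that ${\rm tr}\,e^{\mathbf X+\mathbf Y}\le{\rm tr}(e^{\mathbf X}e^{\mathbf Y})$ for symmetric matrices. Applying it successively shows that $Z={\rm tr}\exp(\sum_t\mathbf Y_t)$ has $\mathbb EZ\le D$.

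Put $\overline{\mathbf M}=\sum_t\mathbf M'(\pi^t)$. Since $\sum_t\mathbf Y_t\preceq Z\mathbf I$, Step 2 gives

$$\mathbf A_m\preceq(1+\eta)e^{2\zeta}\overline{\mathbf M}+\eta n_0(1+Z)\mathbf I.$$

Let $R=\Phi(\overline{\mathbf M})/(n_0\varphi_N)$. Lemma A.1.1(b), (A.1) and (A.5) now imply

$$\mathbb ER\ge1-C\zeta. \tag{A.6}$$

*Step 5: an upper bound for $R$.* Let $\bar\pi=m^{-1}\sum_t\pi^t$. By concavity, $\overline{\mathbf M}\preceq e^\zeta m\gamma\mathbf M(\bar\pi)$. Also, $a(\bar\pi)\le e^\zeta\rho\sum_ta_t/n_0$. Dividing $\bar\pi$ by $\max\{1,a(\bar\pi)/\rho\}$ makes it feasible in (2). Hence

$$R\le e^{2\zeta}\max\Big\{1,\ \sum_ta_t/n_0\Big\}.$$

The martingale $\sum_t(a_t-\delta_t)$ has variance at most $\mathbb E\sum_ta_t\le2n_0$. Together with (A.3) and $n_0^{-1/2}\le\eta$, this gives $\mathbb E(R-1)_+\le C\zeta$. By (A.6), $\mathbb E|R-1|\le C\zeta$. Removing the conditioning on the pilot, we conclude that $R=1+O_P(\eta)$.

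*Step 6: conclusion.* We have $\mathbf V^{-1}=\{(T-2m)/m\}\overline{\mathbf M}$, so

$$\Phi(\mathbf V^{-1})=(1-2m/T)\,n\varphi_NR.$$

This proves (iii). Lemma A.1.1(b) and (A.1) then give $b^2/\lambda_{\min}(\mathbf V^{-1})=o_P(1)$. Theorem 2.1 holds along arbitrary sequences, so its convergence is uniform as this ratio tends to zero. Applying it conditionally on the first two stages proves (ii).

For (iv), the full-data score is $O_P(N^{1/2})$. The observations with $\|\mathbf x\|\le c_0$ bound the full-data negative Hessian below by a positive multiple of $N\mathbf I$ on a unit ball around $\boldsymbol\beta$, with probability tending to one. Concavity gives $\widehat{\boldsymbol\beta}_{\rm full}-\boldsymbol\beta=O_P(N^{-1/2})$.

For every $c$,

$$\|\mathbf V^{-1}\|/N\le c^2a(\bar\pi)+\mathbb E[\|\mathbf x\|^21_{\{\|\mathbf x\|>c\}}],$$

and $\mathbb Ea(\bar\pi)\le2\rho\to0$ by (A.3). Hence $\|\mathbf V^{-1}\|=o_P(N)$, and $\mathbf V^{-1/2}(\widehat{\boldsymbol\beta}_{\rm full}-\boldsymbol\beta)=o_P(1)$. ∎

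### Proof of Theorem 4.2

We first bound the information available to any sequential procedure.

**Lemma A.1.2** *For $\boldsymbol\theta\in[-s,s]^j$, let $P_{\boldsymbol\theta}$ have density proportional to $f_{\boldsymbol\theta}>0$ with respect to the true law of a position. Suppose that $f_{\boldsymbol\theta}$ is continuously differentiable in $\boldsymbol\theta$, and that $\sup_{\boldsymbol\theta}(f_{\boldsymbol\theta}+\|\nabla f_{\boldsymbol\theta}\|)$ is integrable. Put $\mathbf u=\nabla\ln f_{\boldsymbol\theta}$. Suppose that for every $\boldsymbol\theta$ the procedure has expected size at most $n'$, and that for some $\lambda\ge0$,*

$$\mathbb E_{\boldsymbol\theta}\|\mathbf u\|^2\le\sigma^2,\qquad\lambda n'+T\,\mathbb E_{\boldsymbol\theta}(\|\mathbf u\|^2-\lambda)_+\le\Lambda.$$

*Then every bounded estimator $\widehat{\boldsymbol\xi}$ and every $j\times j$ matrix $\mathbf C$ satisfy*

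$$\sup_{\boldsymbol\theta}\mathbb E_{\boldsymbol\theta}\|\widehat{\boldsymbol\xi}-\mathbf C\boldsymbol\theta\|^2\ge\frac{({\rm tr}\,\mathbf C)^2}{(\sqrt\Lambda+\sigma\sqrt{n'})^2+10j/s^2}.$$

*Proof* Put $\bar{\mathbf u}=\mathbb E_{\boldsymbol\theta}\mathbf u$ and $\mathbf u_0=\mathbf u-\bar{\mathbf u}$. Condition on the random numbers and the outputs before position $i$. Let $\varpi_i\in[0,1]$ be the selection probability as a function of the content of the position, and let $\alpha_i$ be its conditional mean.

The conditional score of the output is $\mathbf u_0$ for a kept observation. It is $-\mathbb E(\varpi_i\mathbf u_0)/(1-\alpha_i)$ for "nothing", a case that does not arise if $\alpha_i=1$. Since $\mathbb E\mathbf u_0=\mathbf 0$ and ${\rm Var}(\varpi_i)\le\alpha_i(1-\alpha_i)$, its conditional second moment is

$$\mathbb E(\varpi_i\|\mathbf u_0\|^2)+\frac{\|\mathbb E(\varpi_i\mathbf u_0)\|^2}{1-\alpha_i}\le\mathbb E(\varpi_i\|\mathbf u_0\|^2)+\alpha_i(\sigma^2-\|\bar{\mathbf u}\|^2).$$

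These scores are martingale differences, so their second moments add. Moreover, $\varpi_i\|\mathbf u\|^2\le\lambda\varpi_i+(\|\mathbf u\|^2-\lambda)_+$, which gives $\sum_i\mathbb E\varpi_i\|\mathbf u\|^2\le\Lambda$. By Minkowski's inequality, the trace of the total Fisher information is at most

$$(\sqrt\Lambda+\sqrt{n'}\|\bar{\mathbf u}\|)^2+n'(\sigma^2-\|\bar{\mathbf u}\|^2)\le(\sqrt\Lambda+\sigma\sqrt{n'})^2.$$

We finish with the van Trees argument [21]. Give the coordinates of $\boldsymbol\theta$ independent priors with density proportional to $(1-\theta^2/s^2)^2$. Each has Fisher information $10/s^2$. Let $\mathbf U$ be the gradient in $\boldsymbol\theta$ of the logarithm of prior times likelihood. Integration by parts gives $\mathbb E\{(\widehat{\boldsymbol\xi}-\mathbf C\boldsymbol\theta)^{\rm T}\mathbf U\}={\rm tr}\,\mathbf C$. The likelihood score is centered, so $\mathbb E\|\mathbf U\|^2$ is at most the stated denominator. The Cauchy–Schwarz inequality completes the proof. ∎

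*Upper bound.* Along any sequence in $\mathcal P_N$, Theorem 4.1 gives $\|\mathbf G\|_F^2\to1$ in probability, where $\mathbf G=\sqrt{n\varphi_N}\,\mathbf L\mathbf V^{1/2}$. The functions $\mathbf z\mapsto\min\{c,\|\mathbf G\mathbf z\|^2\}$ with $\|\mathbf G\|_F\le2$ are uniformly bounded and uniformly Lipschitz. Their standard normal expectations are at most $\|\mathbf G\|_F^2$. The conditional normal limit therefore gives $\limsup\mathcal R_c\le1$.

*Lower bound.* Let $(\mathbf B,\lambda)$ minimize (4), and take a measurable minimizer $\mathbf h(\mathbf x)$ of (3) in the convex hull of the $\mathbf z_k$. Fix $t>0$ and put $s=t/\sqrt{n\varphi_N}$. For $\boldsymbol\theta\in[-s,s]^D$, set $f_{\boldsymbol\theta}=1$ on empty positions, and otherwise

$$f_{\boldsymbol\theta}(\mathbf x,y)=\begin{cases}\exp[\boldsymbol\theta^{\rm T}\{\mathbf z_y-\mathbf h(\mathbf x)\}],&\|\mathbf x\|\le b,\\ p_y(\mathbf x,\boldsymbol\beta+\mathbf B\boldsymbol\theta)/p_y(\mathbf x,\boldsymbol\beta),&\|\mathbf x\|>b.\end{cases}$$

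Under $P_{\boldsymbol\theta}$, model (1) holds with coefficient $\boldsymbol\beta+\mathbf B\boldsymbol\theta$. In both regions $\|\mathbf u\|\le\sqrt2\|\mathbf x\|$. The domination condition of the lemma holds because $f_{\boldsymbol\theta}$ is bounded on the ball, $f_{\boldsymbol\theta}\le1/p_y$ outside it, and $\mathbb E(1/p_y\mid\mathbf x)=K+1$.

Let $\epsilon=\sqrt{2D}\,bs$. By (A.1), $\epsilon=O(\eta^{3/2})=o(\eta)$. On the ball, $f_{\boldsymbol\theta}$ is within $e^\epsilon$ of one. Outside it, $\mathbb E(f_{\boldsymbol\theta}\mid\mathbf x)=1$. So the covariate measure of $P_{\boldsymbol\theta}$ is within $e^{2\epsilon}$ of $\gamma F$. Also $\|\mathbf B\boldsymbol\theta\|\le\epsilon/b$. Hence $P_{\boldsymbol\theta}\in\mathcal P_N$ for large $N$.

We may take $n'=\{1+o(1)\}n$ and $\sigma^2=2e^{2\epsilon}\gamma\,\mathbb E\|\mathbf x\|^2$. By the choice of $\mathbf h$,

$$T\,\mathbb E_{\boldsymbol\theta}(\|\mathbf u\|^2-\lambda)_+\le e^{2\epsilon}N\,\mathbb E\big[\psi(\mathbf x;\mathbf B,\lambda)1_{\{\|\mathbf x\|\le b\}}+2\|\mathbf x\|^21_{\{\|\mathbf x\|>b\}}\big].$$

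Equation (4), Assumption 2 and (A.1) thus allow $\Lambda=\{1+o(1)\}n\varphi_N$.

Apply the lemma with $\mathbf C=\mathbf L\mathbf B$, whose trace is one. Let $\widehat{\boldsymbol\xi}$ be the projection of $\mathbf L(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$ onto the centered ball of radius $\|\mathbf L\|\sqrt D\,s$, which contains every $\mathbf C\boldsymbol\theta$. The scaled loss $n\varphi_N\|\widehat{\boldsymbol\xi}-\mathbf C\boldsymbol\theta\|^2$ is at most the truncated loss in $\mathcal R_c$ with $c=4\|\mathbf L\|^2Dt^2$. Hence

$$\mathcal R_c\ge\big[\{1+o(1)\}(1+\kappa_N)^2+10D/t^2\big]^{-1}.$$

Multiply by $(1+\kappa_N)^2$, let $N\to\infty$, and then let $t\to\infty$. ∎

## A.2 Proofs Related to Estimation Efficiency

Write $\tau=\ln(N/n)$, so that $\rho=e^{-\tau}$ and $\tau\to\infty$.

### Proof of Theorem 5.1

Let $t_y(\mathbf x)=\|\mathbf L\mathbf M^{-1}\mathbf S\|$, so that $\mathbb Et_y=\sqrt W$. For fixed $c$, put

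$$\pi_k(\mathbf x)=\rho\,t_k(\mathbf x)1_{\{\|\mathbf x\|\le c\}}/\sqrt W.$$

This design is feasible in (2) for large $N$. For $\mathbf B\in\mathcal B$, let $\mathbf h(\mathbf x)$ be the mean of the $\mathbf z_k$ with weights $\pi_kp_k$, or zero if these weights vanish. The difference between $\mathbf B^{\rm T}\mathbf S$ and $\mathbf z_y-\mathbf h$ depends only on $\mathbf x$, and $\mathbb E(\mathbf S\mid\mathbf x)=\mathbf 0$. Therefore

$${\rm tr}(\mathbf B\mathbf L\mathbf M^{-1}\mathbf M_c)=\mathbb E\big[(\mathbf z_y-\mathbf h)^{\rm T}\mathbf L\mathbf M^{-1}\mathbf S\,1_{\{\|\mathbf x\|\le c\}}\big].$$

By the Cauchy–Schwarz inequality, the square of the right side is at most

$$\mathbb E\big[t_y\|\mathbf z_y-\mathbf h\|^21_{\{\|\mathbf x\|\le c\}}\big]\,\mathbb Et_y=(W/\rho)\,{\rm tr}\{\mathbf B^{\rm T}\mathbf M(\pi)\mathbf B\}.$$

As $c\to\infty$, ${\rm tr}(\mathbf B\mathbf L\mathbf M^{-1}\mathbf M_c)\to1$ uniformly over $\mathcal B$. Lemma A.1.1(b) gives $\liminf\varphi_N\ge1/W$. ∎

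### Proof of Theorem 5.2

We derive two bounds based on product designs, in the spirit of [22]. Let

$$\mathbf w^*=(\sqrt K,1,\dots,1)/(K+\sqrt K),\qquad\bar{\mathbf e}^*=\sum_kw^*_k\mathbf e_k,\qquad\Sigma_*=\Sigma(\mathbf w^*).$$

Then $\Sigma_*^{-1}={\rm diag}(1/w_1^*,\dots,1/w_K^*)+\mathbf 1\mathbf 1^{\rm T}/w_0^*$, whose trace is $C_K$. The vector $\Sigma_*^{-1}(\mathbf e_k-\bar{\mathbf e}^*)$ equals $\mathbf e_k/w_k^*$ for $k\ge1$ and $-\mathbf 1/w_0^*$ for $k=0$. Its squared norm is $C_K$ in every case. Since $\Sigma(\mathbf q)\preceq\sum_kq_k(\mathbf e_k-\bar{\mathbf e}^*)(\mathbf e_k-\bar{\mathbf e}^*)^{\rm T}$, it follows that

$${\rm tr}\{\Sigma_*^{-1}\Sigma(\mathbf q)\Sigma_*^{-1}\}\le C_K|\mathbf q|.$$

*Lower bound.* For an optimal design $\pi$, put $\mathbf G_\pi=\rho^{-1}\mathbb E[|\pi\circ\mathbf p|\,\mathbf x\mathbf x^{\rm T}]$. It is positive definite because $\mathbf M(\pi)$ is. Using $\mathbf B=\Sigma_*^{-1}\otimes\mathbf G_\pi^{-1}/(C_K{\rm tr}\,\mathbf G_\pi^{-1})$ in Lemma A.1.1(b) gives

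$$1/\varphi_N\ge C_K\,{\rm tr}\,\mathbf G_\pi^{-1}. \tag{A.7}$$

*Upper bound.* Let $U_j$ be finitely many sets inside $\{\|\mathbf x\|\le b\}$ with $\omega_j:=\int_{U_j}p_{\min}\,dF\ge\rho$, where $p_{\min}=\min_kp_k$. For a probability vector $(\alpha_j)$, define a design by

$$\pi_k(\mathbf x)p_k(\mathbf x,\boldsymbol\beta)=\rho\,w_k^*\,p_{\min}(\mathbf x)\sum_j\alpha_j1_{U_j}(\mathbf x)/\omega_j.$$

Then $\pi_k\le1$, $a(\pi)=\rho$, and $\mathbf M(\pi)=\rho\,\Sigma_*\otimes\sum_j\alpha_j\mathbf G_j$, where $\mathbf G_j$ is a weighted average of $\mathbf x\mathbf x^{\rm T}$ over $U_j$. Thus

$$1/\varphi_N\le C_K\,{\rm tr}\Big(\sum_j\alpha_j\mathbf G_j\Big)^{-1}. \tag{A.8}$$

(a) The matrix $\mathbf G_\pi$ is $a(\pi)/\rho\le1$ times an element of the stated convex hull. So (A.7) gives the lower limit. For a positive definite $\mathbf G=\sum_j\alpha_j\mathbf x_j\mathbf x_j^{\rm T}$ in the hull, use (A.8) with fixed small balls around the $\mathbf x_j$. Letting their radius shrink gives the upper limit.

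If every nonzero projection is unbounded, the convex hull of $\pm{\rm supp}\,F$ lies in no half-space and so equals $\mathbb R^d$. Let $\mathbf u_1,\dots,\mathbf u_d$ be an orthonormal basis and $R>0$. Each $R\mathbf u_j$ lies in this hull, so by Jensen's inequality some convex combination of the matrices $\mathbf x\mathbf x^{\rm T}$ dominates $R^2\mathbf u_j\mathbf u_j^{\rm T}$. Averaging over $j$ gives $\mathbf G\succeq R^2\mathbf I/d$. The infimum is therefore zero.

(b) Write $\Omega=\sum_j\sigma_j^2\mathbf u_j\mathbf u_j^{\rm T}$ with orthonormal $\mathbf u_j$. Fix $\epsilon\in(0,1)$ and put $R=(1-\epsilon)\sqrt{2\tau}$. Let $U_j$ be the unit ball around $R\sigma_j\mathbf u_j$. It lies inside $\{\|\mathbf x\|\le b\}$ for large $N$.

Since $p_{\min}\ge e^{-2\|\boldsymbol\beta\|\|\mathbf x\|}/(K+1)$, we have $\omega_j\ge\exp\{-R^2/2-O(R)\}\ge\rho$ for large $N$. Also $\mathbf G_j=R^2\sigma_j^2\mathbf u_j\mathbf u_j^{\rm T}+O(R)$. With $\alpha_j\propto1/\sigma_j$, (A.8) yields

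$$1/\varphi_N\le\{1+o(1)\}\,C_K({\rm tr}\,\Omega^{-1/2})^2/R^2.$$

Conversely, $X=\mathbf x^{\rm T}\Omega^{-1}\mathbf x$ has $\mathbb Ee^{sX}<\infty$ for every $s\in(0,1/2)$. Hence

$${\rm tr}(\Omega^{-1}\mathbf G_\pi)\le\tau/s+\rho^{-1}\mathbb E(X-\tau/s)_+=\tau/s+O(1).$$

The Cauchy–Schwarz inequality gives $({\rm tr}\,\Omega^{-1/2})^2\le{\rm tr}(\mathbf G_\pi^{-1})\,{\rm tr}(\Omega^{-1}\mathbf G_\pi)$. Insert this in (A.7), and let $s\uparrow1/2$ and $\epsilon\downarrow0$ to obtain the stated equivalence. Assumption 2 holds because $\mathbb E[\|\mathbf x\|^21_{\{\|\mathbf x\|>b\}}]=O(e^{-cb^2})=o(1/N)$ for some $c>0$.

(c) Let $U_j$ be the unit ball around $R\mathbf u_j$, with $R=\epsilon\tau$. Then $\omega_j\ge c\exp\{-(c_2+2\|\boldsymbol\beta\|)R\}$ for a constant $c>0$. For a small fixed $\epsilon$ and large $N$, we have $\omega_j\ge\rho$ and $R+1\le b$. Taking $\alpha_j=1/d$ in (A.8) gives $1/\varphi_N=O(\tau^{-2})$. ∎

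### Proof of Theorem 5.3

Fix $t>0$ and put $s=t/(\tau\sqrt n)$. For $|\theta|\le s$, let $\boldsymbol\beta_\theta=(1+\theta)\boldsymbol\beta$ and

$$f_\theta=p_y(\mathbf x,\boldsymbol\beta_\theta)/p_y(\mathbf x,\boldsymbol\beta),$$

with $f_\theta=1$ on empty positions. These laws leave $F$ and $\gamma$ unchanged and belong to $\mathcal P_N$ for large $N$.

With all probabilities evaluated at $\boldsymbol\beta_\theta$, the score of an observation satisfies

$$(1+\theta)u=\ln p_y-\sum_kp_k\ln p_k.$$

Thus $(1-s)|u|\le\max\{Y,\ln(K+1)\}$, where $Y=-\ln p_y$. Since $p\ln p$ is bounded on $(0,1]$, both $f_\theta$ and its derivative are bounded by a multiple of $1/p_y(\mathbf x,\boldsymbol\beta)$, which is integrable.

For every $v\ge0$, $P_\theta(Y>v\mid\mathbf x)\le(K+1)e^{-v}$. So $\sigma^2=O(1)$ in Lemma A.1.2. With $\lambda=\tau^2/(1-s)^2$ and $N$ large,

$$T\,\mathbb E_\theta(u^2-\lambda)_+\le\frac{N(K+1)}{(1-s)^2}\int_\tau^\infty2ve^{-v}\,dv=O(n\tau).$$

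We may therefore take $\Lambda=\{1+o(1)\}n\tau^2$.

Apply the lemma with $j=1$ and $\mathbf C=1$ to the projection $\widehat\xi$ of $\boldsymbol\beta^{\rm T}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)/\|\boldsymbol\beta\|^2$ onto $[-s,s]$. It satisfies

$$n\tau^2\|\boldsymbol\beta\|^2(\widehat\xi-\theta)^2\le\min\big\{4t^2\|\boldsymbol\beta\|^2,\ n\tau^2\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_\theta\|^2\big\}.$$

The worst-case truncated risk with $c=4t^2\|\boldsymbol\beta\|^2$ is thus at least $\|\boldsymbol\beta\|^2/\{1+o(1)+10/t^2\}$. Let $N\to\infty$ and then $t\to\infty$. ∎
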